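\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\Rk}{Rk}

\begin{document}

\title{Prescribed leakage on one wire-tapped link and lower bounds on the parameters of linear matrix codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
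Nested pairs of $\F_q$-linear matrix codes protect a message that is sent as $n$ packets of length $m$ over a linearly coded network. We study how freely their leakage on a single wire-tapped link can be prescribed, and how far their parameters can be reduced. For every $q$, every $n\ge2$ and every set of coding vectors (up to scalars), we construct a pair in which a link reveals the whole message if its coding vector is in the set, and reveals nothing otherwise. The message has at least $m/(q\sqrt n)$ symbols, and $m$ is very large. This rate is optimal among linear schemes up to a factor of $10$, for an explicit set. We then show that reproducing the single-link leakage per packet symbol of an arbitrary linear scheme by another linear scheme, within any fixed error below $1/2$ and for fixed $q$, can require packet length $n^{\Omega(\log n/\log\log n)}$. For error $1/2$, length $2$ suffices. Finally, over every field and for every fixed distortion, there are $k$-dimensional matrix codes whose linear rank-metric embeddings with that distortion need $k^{\Omega(\log k/\log\log k)}$ rows and columns. Hence code sparsification does not extend from the Hamming metric to the rank metric.
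\end{abstract}

\section{Introduction}

In linear network coding over $\F_q$, a source emits $n$ packets of length $m$, and each link carries a linear combination of them. Silva and Kschischang \cite{SK} showed how to hide a message from a wire-tapper by an outer code that does not depend on the network. The leakage of outer codes that are linear over $\F_{q^m}$ was computed in \cite{KMU}.

Mart\'inez-Pe\~nas and Matsumoto \cite{MM,MMlong} extended this theory to all nested pairs of $\F_q$-linear matrix codes. Their generalized matrix weights contain generalized Hamming weights and generalized rank weights as special cases. They also studied security equivalences and rank isometries, and used them to reduce $m$ and $n$ \cite[Proposition 6]{MM}. The leakage of such pairs was later described through $q$-polymatroids and access structures \cite{DBFH,BDFH}.

These works leave two questions open. The first is how much more $\F_q$-linear pairs can do. For an $\F_{q^m}$-linear pair, the coding vectors of the links that leak always form the difference of two subspaces. Which sets can occur for $\F_q$-linear pairs, and at what rate?

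The second is how far the reduction of parameters can go. The values given by \cite[Proposition 6]{MM} are not bounded in terms of the dimension of the code. In the Hamming metric this is remedied by allowing rescaling and a small error: over a fixed finite field, a code of dimension $k$ has a weighted sparsifier of length nearly linear in $k$ \cite{KPS}. Since matrix weights extend Hamming weights, one may hope for a polynomial bound for matrix codes.

We answer the first question up to a constant factor in the worst-case rate, and we show that no polynomial bound exists in the second. Section II contains the definitions. In Section III, we prove that every set of coding vectors occurs with at least $1/(q\sqrt n)$ message symbols per packet symbol (Theorem \ref{th:construction}). We also give an explicit set for which no linear scheme exceeds $10/(q\sqrt n)$, whatever its packet length (Theorem \ref{th:converse}). In Section IV, we construct linear spaces of matrices in which superpolynomially many ranks can be made almost full or almost zero, independently of each other. In Section V, we deduce lower bounds on the packet length needed to approximate the leakage of a linear scheme (Theorem \ref{th:packet}), and on the size of approximately rank isometric linear codes (Theorem \ref{th:isometry}). The latter bound is superpolynomial in $k$ for every distortion $k^{o(1)}$. Section VI compares these results with earlier work and lists what remains open.

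\section{Coset coding schemes and leakage on one link}

\subsection{Notation}

Throughout, $q$ is a prime power, $n\ge2$, and $\F$ is an arbitrary field. A linear code is a subspace of $\F^{m\times n}$, and $\Rk$ denotes rank. We write $[N]=\{1,\ldots,N\}$, and $|\ba|$ for the sum of the entries of an integer vector $\ba$. Information is measured in $q$-ary symbols, and $\log$ is the natural logarithm.

Let $\PP$ be the set of one-dimensional subspaces of $\F_q^n$. For $S\subseteq\PP$ and a nonzero row vector $\bb$, we abbreviate $\langle\bb\rangle\in S$ to $\bb\in S$. The rank support space of $\langle\bb\rangle$ is
\[
\cV_\bb=\{(b_1u,\ldots,b_nu)\mid u\in\F_q^{m\times1}\}\subseteq\F_q^{m\times n}.
\]

\subsection{Information leakage model}

We use the model of \cite[Section II]{MM}. A nested linear code pair, or simply a pair, consists of linear codes $\cC_2\subsetneq\cC_1\subseteq\F_q^{m\times n}$. The message is a uniformly random coset in $\cC_1/\cC_2$, so it has $\ell=\dim(\cC_1/\cC_2)$ symbols. The source sends a uniformly random matrix $C$ from this coset. A link with coding vector $\bb$ carries the packet $C\bb^T$.

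\begin{definition}[\textbf{Leakage function}]
For $\bb\neq0$, let $\lambda(\bb)$ be the mutual information between the message and $C\bb^T$. We call $\lambda$ the leakage function of the pair, and $\lambda/m:\PP\to[0,1]$ its normalized leakage function. The pair realizes $S\subseteq\PP$ if $\lambda=\ell$ on $S$ and $\lambda=0$ outside $S$. Its rate is $\ell/m$.
\end{definition}

Realizing $S$ imposes no condition on adversaries who tap two or more links. By \cite[Proposition 4]{MM} and its proof,
\begin{align}
\lambda(\bb)&=\dim(\cC_2^\perp\cap\cV_\bb)-\dim(\cC_1^\perp\cap\cV_\bb)\label{eq:dual}\\
&=\dim(\cC_1\bb^T)-\dim(\cC_2\bb^T),\label{eq:primal}
\end{align}
where duals are taken for the trace product and $\cC_i\bb^T=\{C\bb^T\mid C\in\cC_i\}$.

\subsection{Known results used in the proofs}

\begin{itemize}
\item[(K1)] \cite[Section II.G]{Artin} The elementary symmetric polynomials $\sigma_1,\ldots,\sigma_r$ in $t_1,\ldots,t_r$ are algebraically independent. The ring $\F[t_1,\ldots,t_r]$ is a free module over $\F[\sigma_1,\ldots,\sigma_r]$, with basis the $r!$ monomials $t_1^{a_1}\cdots t_r^{a_r}$ such that $0\le a_i<i$.
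\item[(K2)] \cite[(3) and (5)]{MR} Let $p$ be the largest point probability of a sum of $r$ independent uniform variables on $\{0,\ldots,q-1\}$. Then $p<2\sqrt{2/\pi}/(q\sqrt r)$, and $p=1/q$ for $r=1,2$.
\item[(K3)] \cite{Hoeffding} Let $X$ be a sum of $v$ independent variables with values in $[0,a]$, and let $s>0$. Each of the events $X\ge\mathbb EX+s$ and $X\le\mathbb EX-s$ has probability at most $\exp(-2s^2/(va^2))$.
\item[(K4)] \cite[Theorem 1.1]{RBG} Let $g_1,\ldots,g_N$ be polynomials of degree at most $M$ in $v$ variables over $\F$. As $\by$ ranges over $\F^v$, there are at most $\binom{NM+v}{v}\le(NM+1)^v$ different sets $\{i\mid g_i(\by)\ne0\}$.
\end{itemize}

\section{Linear coset coding schemes with prescribed leakage}

In this section we put $r=n-1$.

\subsection{A construction for all sets of coding vectors}

Fix $S\subseteq\PP$, and put $Q=q^{n-1}$, $\nu=q^{n-2}$ and $\K=\F_{q^n}$. We first find a form of degree $Q$ that vanishes to order $\nu$ on $S$. The Frobenius map then turns multiplication by this form into a matrix that is linear in $\bb$, and the high order of vanishing gives this matrix a large kernel.

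The algebra behind this comes from the theory of Ulrich modules. Linear matrix factorizations of arbitrary forms are due to Backelin and Herzog \cite{BH}. The space $U$ below is an explicit version of a construction on products of projective lines used by Eisenbud and Schreyer \cite{ES}, which Ma \cite{Ma} combined with the Frobenius map. The kernel estimate is of the kind used by Buchweitz and Chen \cite{BC}. We give direct proofs.

\begin{lemma}\label{lem:form}
There is a polynomial $f\in\F_q[Z_1,\ldots,Z_n]$, which is a (possibly empty) sum of products of $Q$ linear forms, such that for every nonzero $\bb\in\F_q^n$:
\begin{enumerate}
\item If $\bb\notin S$, then $f(\bb)\ne0$.
\item If $\bb\in S$, then each product has $\nu$ factors that vanish at $\bb$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a representative $\bc$ of each point outside $S$. Let $f_\bc$ be the product of the $Q$ linear forms over $\F_q$ that take the value $1$ at $\bc$. Then $f_\bc(\bc)=1$. If $\bb$ and $\bc$ are linearly independent, exactly $\nu$ of these forms vanish at $\bb$. Hence $f=\sum_\bc f_\bc$ has both properties.
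\end{proof}

\begin{lemma}\label{lem:window}
Let $w$ be the maximum, over integers $j\ge0$, of the number of $\ba\in\{0,\ldots,Q-1\}^r$ with $j\le|\ba|<j+\nu$. Then $w/Q^r\ge1/(q\sqrt n)$.
\end{lemma}
\begin{proof}
Let $X=|\ba|+Y$, where $\ba$ is uniform and $Y$ is independent and uniform on the real interval $[0,\nu)$. The density of $X$ is at most $\theta=w/(\nu Q^r)$. Thus $\Pr(|X-\mathbb EX|>s)\ge1-2\theta s$, and
\[
\operatorname{Var}(X)\ge\int_0^{1/(2\theta)}2s(1-2\theta s)\,ds=\frac1{12\theta^2}.
\]
Also $12\operatorname{Var}(X)=r(Q^2-1)+\nu^2\le nQ^2$. Hence $w/Q^r=\nu\theta\ge\nu/(Q\sqrt n)=1/(q\sqrt n)$.
\end{proof}

\begin{proposition}\label{prop:pencil}
There are a $\K$-vector space $U$ of dimension $r!\,Q^r$ and $\K$-linear maps $A_1,\ldots,A_n:U\to U$ with the following property. For nonzero $\bb\in\F_q^n$, the map $A(\bb)=\sum_ib_iA_i$ is invertible if $\bb\notin S$, and $\dim_\K\ker A(\bb)\ge r!\,w$ if $\bb\in S$.
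\end{proposition}
\begin{proof}
Consider the rings
\[
P=\K[t_1,\ldots,t_r]\ \supseteq\ E=\K[\sigma_1,\ldots,\sigma_r]\ \supseteq\ E'=\K[\sigma_1^Q,\ldots,\sigma_r^Q].
\]
Let $U$ be the span of the monomials $t_1^{a_1}\cdots t_r^{a_r}$ with $a_i<iQ$ for all $i$. Let $U'$ be the span of those with $a_i<(i+1)Q$ for all $i$. Then $\dim_\K U=r!\,Q^r$ and $\dim_\K U'=n\dim_\K U$.

Since $Q$ is a power of the characteristic, $\sigma_i^Q=\sigma_i(t_1^Q,\ldots,t_r^Q)$. The ring $P$ is free over $\K[t_1^Q,\ldots,t_r^Q]$, with basis the monomials whose exponents are less than $Q$. Combining this with (K1) for the variables $t_i^Q$, we see that the monomials of $U$ are a basis of $P$ over $E'$. That is, multiplication gives an isomorphism
\begin{equation}\label{eq:free}
E'\otimes_\K U\cong P.
\end{equation}

Choose a basis $\alpha_1,\ldots,\alpha_n$ of $\K$ over $\F_q$ with $\alpha_n=1$. Define $\bz=(z_1,\ldots,z_n)$ by
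\[
z_i=\sigma_i\quad(1\le i\le r),\qquad z_n=1-\sum_{i=1}^r\alpha_i\sigma_i.
\]
Each $z_i$ has degree at most one in each variable. Hence $z_i^QU\subseteq U'$ and $f(\bz)U\subseteq U'$, where $f$ is given by Lemma \ref{lem:form}. The elements $z_1^Q,\ldots,z_n^Q$ lie in $E'$ and are linearly independent over $\K$. By (\ref{eq:free}), the sum of the spaces $z_i^QU$ is direct, and by counting dimensions it equals $U'$. So there are unique $\K$-linear maps $A_i:U\to U$ with
\begin{equation}\label{eq:defA}
f(\bz)\,u=\sum_{i=1}^nz_i^Q\,A_i(u)\qquad\text{for all }u\in U.
\end{equation}

Now fix a nonzero $\bb\in\F_q^n$. Then $\beta=\sum_i\alpha_ib_i\ne0$. Put $\by=\bb/\beta\in\K^n$, and consider the ideals of $E$
\[
\mathfrak m=(\sigma_i-y_i\mid i\le r),\qquad J=((\sigma_i-y_i)^Q\mid i\le r)=(\sigma_i^Q-y_i^Q\mid i\le r).
\]
Since $\sum_i\alpha_iy_i=1$, we have $z_n-y_n=-\sum_{i\le r}\alpha_i(\sigma_i-y_i)$. Therefore $z_i-y_i\in\mathfrak m$ and $z_i^Q-y_i^Q\in J$ for all $i\le n$.

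We describe multiplication by $f(\bz)$ on $P/JP$ in two ways. By (\ref{eq:free}), the natural map $U\to P/JP$ is bijective. By (\ref{eq:defA}) and $b_i^Q=b_i$, multiplication by $f(\bz)$ corresponds under this bijection to
\[
\sum_iy_i^QA_i=\beta^{-Q}A(\bb).
\]
On the other hand, (K1) shows that $P/JP\cong(E/J)^{r!}$ as an $E$-module. So $\dim_\K\ker A(\bb)$ is $r!$ times the dimension of the kernel of multiplication by $f(\bz)$ on the local ring $E/J$.

If $\bb\notin S$, then $f(\bz)\equiv f(\by)=\beta^{-Q}f(\bb)\ne0$ modulo $\mathfrak m$. Thus $f(\bz)$ is a unit of $E/J$, and the kernel is zero.

If $\bb\in S$, then $f(\bz)\in\mathfrak m^\nu$, because a linear form that vanishes at $\bb$ sends $\bz$ into $\mathfrak m$. The products $\prod_i(\sigma_i-y_i)^{a_i}$, for $\ba\in\{0,\ldots,Q-1\}^r$, are a basis of $E/J$. Multiplication by $f(\bz)$ maps the span of those with $|\ba|\ge j$ into the span of those with $|\ba|\ge j+\nu$. For the best $j$, the dimensions of these two spans differ by $w$. Hence the kernel has dimension at least $w$.
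\end{proof}

\begin{theorem}[\textbf{Prescribed leakage}]\label{th:construction}
Let $n\ge2$ and $m=n!\,q^{(n-1)^2}$. There is an integer $\ell$, depending only on $q$ and $n$, such that
\[
\frac\ell m\ge\frac1{q\sqrt n}
\]
and every $S\subseteq\PP$ is realized by a pair $\cC_2\subsetneq\cC_1\subseteq\F_q^{m\times n}$ with $\dim(\cC_1/\cC_2)=\ell$.
\end{theorem}
\begin{proof}
The space $U$ of Proposition \ref{prop:pencil} has dimension $n\cdot r!\,Q^r=m$ over $\F_q$. Identify it with $\F_q^{m\times1}$, so that $U^n=\F_q^{m\times n}$. Put $\kappa=r!\,w$ and $\ell=n\kappa$. Then $\ell/m=w/Q^r$, and Lemma \ref{lem:window} gives the bound on the rate. Define
\[
\cD_2=\Big\{(u_1,\ldots,u_n)\in U^n\ \Big|\ \sum_iA_i(u_i)=0\Big\}.
\]
This is a $\K$-space of dimension at least $(n-1)\dim_\K U\ge\kappa$. Its $\K$-subspace $\cD_2\cap\cV_\bb$ is isomorphic to $\ker A(\bb)$. So it is zero for $\bb\notin S$, and for each point $\bb\in S$ it contains a $\K$-subspace $\Lambda_\bb$ of dimension $\kappa$.

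There is a $\K$-subspace $\cD_1\subseteq\cD_2$ of codimension $\kappa$ that meets every $\Lambda_\bb$ trivially. To see this, start from $\cD_1=\{0\}$. While the codimension exceeds $\kappa$, the spaces $\cD_1$ and $\cD_1+\Lambda_\bb$ are at most $|S|+1\le|\K|$ proper subspaces of $\cD_2$. They all contain zero and each has at most $|\cD_2|/|\K|$ elements, so they do not cover $\cD_2$. We adjoin to $\cD_1$ a vector outside their union and repeat. At the end, $\cD_1\oplus\Lambda_\bb=\cD_2$ for all $\bb\in S$.

Let $\cC_i=\cD_i^\perp$, with duals over $\F_q$. Then $\cC_2\subsetneq\cC_1$ and $\dim(\cC_1/\cC_2)=\ell$. By (\ref{eq:dual}), $\lambda(\bb)$ is the $\F_q$-dimension of the image of $\cD_2\cap\cV_\bb$ in $\cD_2/\cD_1$. This is $\ell$ for $\bb\in S$ and $0$ otherwise.
\end{proof}

\subsection{Optimality of the rate}

The converse adapts Smolensky's dimension argument \cite{Smolensky} to vector-valued polynomials. Enumerate $\F_q=\{\xi_0,\ldots,\xi_{q-1}\}$, and let $H=\{\bb\in\F_q^n\mid b_n=1\}$. Define the height of $(\xi_{a_1},\ldots,\xi_{a_r},1)\in H$ to be $|\ba|$. Let $B_j\subseteq H$ be the set of vectors of height at most $j$, and let $B_j'$ be the set of those of height at least $r(q-1)-j$. Reversing the enumeration of $\F_q$ exchanges $B_j$ and $B_j'$.

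\begin{proposition}[\textbf{A rank inequality}]\label{prop:inequality}
Let $V$ and $W$ be finite-dimensional $\F_q$-spaces, and let $A(\bb):V\to W$ be a linear map that depends linearly on $\bb\in\F_q^n$. For every $j\ge0$,
\[
\sum_{\bb\in B_j}\Rk A(\bb)\le\sum_{\bb\in B'_{j+1}}\Rk A(\bb).
\]
The same holds with $B$ and $B'$ exchanged.
\end{proposition}
\begin{proof}
Let $\mathcal P_j$ be the space of functions $H\to\F_q$ given by polynomials of degree at most $j$ in $b_1,\ldots,b_r$. Counting reduced monomials gives $\dim\mathcal P_j=|B_j|$. For $\ba\in\{0,\ldots,q-1\}^r$ with $|\ba|\le j$, the function $\prod_i\prod_{c<a_i}(b_i-\xi_c)$ lies in $\mathcal P_j$. It is nonzero at the vector with indices $\ba'$ exactly when $a_i'\ge a_i$ for all $i$. These functions therefore have an invertible triangular evaluation matrix on $B_j$. Hence restriction to $B_j$ is a bijection from $\mathcal P_j$ onto the space of all functions on $B_j$. By symmetry, the same is true for $B'_j$.

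Define $\Phi:\mathcal P_j\otimes V\to\mathcal P_{j+1}\otimes W$ by $(\Phi g)(\bb)=A(\bb)g(\bb)$. Since the values of $g$ on $B_j$ are arbitrary, restriction to $B_j$ maps the image of $\Phi$ onto $\bigoplus_{\bb\in B_j}A(\bb)V$. Restriction to $B'_{j+1}$ maps the image of $\Phi$ injectively into $\bigoplus_{\bb\in B'_{j+1}}A(\bb)V$. So $\Rk\Phi$ lies between the two sums.
\end{proof}

\begin{theorem}[\textbf{Upper bound on the rate}]\label{th:converse}
Let $n\ge2$, and let $j$ be the largest integer with $2j<(n-1)(q-1)$. For every $m$ and every nested linear code pair in $\F_q^{m\times n}$,
\begin{equation}\label{eq:contrast}
\frac1{m|B_j|}\Big(\sum_{\bb\in B_j}\lambda(\bb)-\sum_{\bb\in B'_j}\lambda(\bb)\Big)\le\frac{10}{q\sqrt n}.
\end{equation}
In particular, every pair that realizes $\{\langle\bb\rangle\mid\bb\in B_j\}$ has rate at most $10/(q\sqrt n)$.
\end{theorem}
\begin{proof}
Let $p$ be as in (K2), so that at most $pq^r$ vectors of $H$ have any given height. We have $p\le2/(q\sqrt n)$. This is clear for $r\le2$, and for $r\ge3$ it follows from $n/r\le4/3<\pi/2$. The sets $B_j$ and $B_j'$ are disjoint and have the same size, and their union misses at most one height. Thus $|B_j|\ge(1-p)q^r/2$.

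Let $\rho_i(\bb)=\dim(\cC_i\bb^T)\le m$. This is the rank of the map $C\mapsto C\bb^T$ on $\cC_i$, which depends linearly on $\bb$. Proposition \ref{prop:inequality} gives
\[
\sum_{B_j}\rho_1\le\sum_{B'_j}\rho_1+mpq^r,\qquad\sum_{B'_j}\rho_2\le\sum_{B_j}\rho_2+mpq^r.
\]
Adding these and using (\ref{eq:primal}), we get $\sum_{B_j}\lambda-\sum_{B'_j}\lambda\le2mpq^r$.

Let $\Delta$ be the left-hand side of (\ref{eq:contrast}). Then $\Delta\le1$, and we may assume $\Delta>0$. The bound on $|B_j|$ yields $\Delta(1-p)\le4p$. Hence $\Delta\le5p\le10/(q\sqrt n)$.

Distinct vectors of $H$ span distinct points of $\PP$. So a pair that realizes the stated set has $\Delta=\ell/m$.
\end{proof}

For $q=2$, the hard set is thus defined by a majority vote on $b_1,\ldots,b_{n-1}$. The two theorems also cover partial leakage.

\begin{corollary}
Let $\gamma_q(n)$ be the supremum of all $\gamma$ such that every function $g:\PP\to[0,\gamma]$ is a limit of normalized leakage functions of nested linear code pairs. For all $q$ and all $n\ge2$,
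\[
\frac1{q\sqrt n}\le\gamma_q(n)\le\frac{10}{q\sqrt n}.
\]
\end{corollary}
\begin{proof}
Inequality (\ref{eq:contrast}) passes to limits, which gives the upper bound. For the lower bound, take $m$ and $\ell$ from Theorem \ref{th:construction}, and let $0\le g\le\ell/m$. For $i\in[s]$, take the pair from that theorem which realizes $\{g\ge i\ell/(sm)\}$. Stack these $s$ pairs vertically, as a cartesian product. Packet lengths add, and so do leakage functions by (\ref{eq:primal}). The resulting normalized leakage function is within $1/s$ of $g$.
\end{proof}

\section{Linear spaces of matrices with prescribed high and low ranks}

By Theorem \ref{th:converse}, a constant gap in normalized leakage cannot be prescribed at all coding vectors. We now show that a gap close to $1$ can be prescribed at superpolynomially many of them. The construction works over any field.

The matrices are sums of shifts of a grid. Shifts along nearly orthogonal directions, separated by linear statistics, appear in the Ruzsa--Szemer\'edi graphs of Fischer et al.\ \cite{FLNRRS}. Bounding a rank by two tails of a distribution is familiar from \cite{CLP}.

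\begin{proposition}\label{prop:shatter}
There is an absolute constant $c_0>0$ with the following property. Let $\F$ be a field, let $0<\delta\le1/2$, and let $k$ be an integer with $L=\log k/\log(1/\delta)\ge1/c_0$. Then there are an integer $d\ge1$ and nonzero vectors $\bx_1,\ldots,\bx_N\in\F^k$, with
\[
N\ge k^{c_0L/\log L},
\]
such that for every $S\subseteq[N]$ some linear map $A_S:\F^k\to\F^{d\times d}$ satisfies
\[
\Rk A_S(\bx_i)\ge(1-\delta)d\quad\text{for }i\in S,\qquad\Rk A_S(\bx_i)\le\delta d\quad\text{for }i\notin S.
\]
\end{proposition}
\begin{proof}
\emph{Parameters.} Put $h=\lceil32\log(4/\delta)\rceil$ and $L'=\log k/(14h)$. Since $\log(1/\delta)\le h\le98\log(1/\delta)$, we have $L/1372\le L'\le L$. In particular $L'\ge3$ if $c_0$ is small. Let $a$ be the largest integer with $a\log a\le L'$. Then $2\le a\le L'$. Since $(a+1)\log(a+1)\le3a\log a$, we also have
\begin{equation}\label{eq:a}
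a\log a\ge L'/3,\qquad a\ge L'/(3\log L).
\end{equation}
Put $v=a^2h$ and $G=[v]\times[16a]$.

\emph{The vectors.} Call a subset of $G$ a transversal if it has exactly one element in each set $\{i\}\times[16a]$. There are $(16a)^v$ transversals. At most $2^v(16a)^{3v/4}$ of them meet a given one in more than $v/4$ elements. A greedy choice gives transversals $\Gamma_1,\ldots,\Gamma_N$ with
\[
N\ge a^{v/4},\qquad|\Gamma_i\cap\Gamma_j|\le v/4\quad(i\ne j).
\]
By (\ref{eq:a}),
\[
\log N\ge\frac h4a^2\log a\ge\frac{hL'^2}{36\log L}=\frac{L'\log k}{504\log L},
\]
which is the required bound if $c_0$ is small.

Let $\mathcal I$ be the family of sets $I\subseteq G$ with $ah/2\le|I|\le2ah$. Then
\[
|\mathcal I|\le\Big(\frac{e|G|}{2ah}\Big)^{2ah}=(8ea^2)^{2ah}\le a^{14ah}\le k.
\]
So we may label $|\mathcal I|$ of the coordinates of $\bx\in\F^k$ as $x_I$, for $I\in\mathcal I$. Let $\bx_i$ have a $1$ in each coordinate $I$ with $I\subseteq\Gamma_i$, and $0$ in all other coordinates.

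\emph{The matrices.} Rows and columns are indexed by $\Omega=\{0,\ldots,a-1\}^G$, and $d=|\Omega|$. For $u\in\Omega$, let $\pi_j(u)$ be obtained by adding $1$ modulo $a$ to the entries of $u$ indexed by $\Gamma_j$. Then $\pi_j$ is a permutation of $\Omega$. The entries that wrap around to zero are indexed by
\[
W_j(u)=\{g\in\Gamma_j\mid u_g=a-1\}.
\]
Let $T_j(\bx)$ be the matrix with entry $x_{W_j(u)}$ in position $(\pi_j(u),u)$ whenever $W_j(u)\in\mathcal I$, and with zeros elsewhere. Define
\[
A_S(\bx)=\sum_{j\in S}T_j(\bx).
\]

\emph{The ranks.} Fix $i$. For uniform $u$, the size of $W_i(u)$ is a sum of $v$ independent indicators and has mean $ah$. By (K3), $W_i(u)\notin\mathcal I$ with probability at most $2e^{-h/2}$. Hence the partial permutation matrix $T_i(\bx_i)$ satisfies
\begin{equation}\label{eq:own}
\Rk T_i(\bx_i)\ge(1-2e^{-h/2})d.
\end{equation}
In particular, $\bx_i\ne0$.

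Next let $\psi(u)=\sum_{g\in\Gamma_i}u_g$, computed in the integers, and let $\bar\psi$ be its mean over $\Omega$. Suppose that $j\ne i$ and that $T_j(\bx_i)$ has a nonzero entry in position $(u',u)$. Then $u'=\pi_j(u)$, $W_j(u)\subseteq\Gamma_i$ and $|W_j(u)|\ge ah/2$. Therefore
\[
\psi(u')-\psi(u)=|\Gamma_i\cap\Gamma_j|-a|W_j(u)|\le v/4-v/2=-v/4.
\]
It follows that $\psi(u)\ge\bar\psi+v/8$ or $\psi(u')\le\bar\psi-v/8$. By (K3), the first condition holds for at most $e^{-h/32}d$ columns, and the second for at most $e^{-h/32}d$ rows. These rows and columns do not depend on $j$. So
\begin{equation}\label{eq:cross}
\Rk\Big(\sum_{j\in S\setminus\{i\}}T_j(\bx_i)\Big)\le2e^{-h/32}d.
\end{equation}
Since $4e^{-h/32}\le\delta$, both claims follow from (\ref{eq:own}), (\ref{eq:cross}) and the subadditivity of rank.
\end{proof}

\section{Approximate equivalences and minimum parameters}

The equivalences in \cite[Section VII]{MM} are exact. Here we allow rescaling and errors, and show that the parameters still cannot be made polynomial.

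\subsection{Minimum packet length for approximate leakage}

\begin{definition}[\textbf{Approximating packet length}]
For $\varepsilon>0$, let $m_q(n,\varepsilon)$ be the least integer $M$ with the following property. For every $m$ and every pair in $\F_q^{m\times n}$, with leakage function $\lambda$, there are $m'\le M$ and a pair in $\F_q^{m'\times n}$, with leakage function $\lambda'$, such that
\[
|\lambda(\bb)/m-\lambda'(\bb)/m'|\le\varepsilon\qquad\text{for all }\bb\ne0.
\]
\end{definition}

This number is finite because $[0,1]^\PP$ is totally bounded. The two pairs need not be related in any other way. So lower bounds on $m_q(n,\varepsilon)$ remain valid if one also asks to preserve the rate, the error correction capability, or the leakage on several links.

\begin{theorem}[\textbf{Lower bounds on the packet length}]\label{th:packet}
For $n\ge2$, the following hold:
\begin{enumerate}
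\item $m_q(n,1/2)\le2$.
\item For fixed $q$ and fixed $\varepsilon<1/2$, we have $m_q(n,\varepsilon)\ge n^{\Omega(\log n/\log\log n)}$ as $n\to\infty$.
\item If $\varepsilon<1/(2q\sqrt n)$, then $m_q(n,\varepsilon)\ge q^{(n-1)/2}/(n\sqrt{3\log_2q})$.
\end{enumerate}
\end{theorem}
\begin{proof}
For item 1, take $\cC_2=\{0\}$, and let $\cC_1\subseteq\F_q^{2\times n}$ consist of the matrices whose second row is zero. The normalized leakage function of this pair is the constant $1/2$.

Now put $M=m_q(n,\varepsilon)$. A subspace of $\F_q^{m'\times n}$ is spanned by $m'n$ matrices. So there are at most $Mq^{2M^2n^2}\le q^{3M^2n^2}$ pairs with packet length at most $M$. Suppose that there are $2^N$ normalized leakage functions, any two of which differ by more than $2\varepsilon$ at some point. They need different approximating pairs, and hence
\begin{equation}\label{eq:count}
M\ge\frac{\sqrt N}{n\sqrt{3\log_2q}}.
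\end{equation}
Theorem \ref{th:construction} provides such functions with $N=|\PP|\ge q^{n-1}$ when $\varepsilon<1/(2q\sqrt n)$. This proves item 3.

For item 2, apply Proposition \ref{prop:shatter} over $\F_q$ with $k=n$ and $\delta=(1-2\varepsilon)/4$. Write $A_S(\bb)=\sum_ib_iA_{S,i}$, and define
\[
\cD_S=\Big\{(u_1,\ldots,u_n)\in\F_q^{d\times n}\ \Big|\ \sum_iA_{S,i}u_i=0\Big\}.
\]
This space is nonzero since $n\ge2$. By (\ref{eq:dual}), the pair $\cD_S^\perp\subsetneq\F_q^{d\times n}$ has leakage function $d-\Rk A_S(\bb)$. Its normalized value at $\bx_i$ is at most $\delta$ if $i\in S$, and at least $1-\delta$ otherwise. Since $1-2\delta>2\varepsilon$, inequality (\ref{eq:count}) holds with $N\ge n^{\Omega(\log n/\log\log n)}$.
\end{proof}

\subsection{Minimum parameters for approximate rank isometries}

\begin{definition}[\textbf{Approximate rank isometries}]
Let $D\ge1$. Linear codes $\cC\subseteq\F^{m\times n}$ and $\cC'\subseteq\F^{m'\times n'}$ are $D$-isometric if there are a vector space isomorphism $\phi:\cC\to\cC'$ and a real number $\gamma>0$ such that
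\[
\gamma\Rk(C)\le\Rk(\phi(C))\le D\gamma\Rk(C)\qquad\text{for all }C\in\cC.
\]
We call $D$ the distortion.
\end{definition}

We do not require $\phi$ to extend to a rank support space. A code with a huge ratio between its largest and smallest nonzero ranks clearly needs large matrices. The codes in the next theorem have ratio at most $D+1$.

\begin{theorem}[\textbf{No sparsification in the rank metric}]\label{th:isometry}
There is an absolute constant $c>0$ with the following property. Let $\F$ be a field, and let $D\ge2$ and $k$ be integers with $L=\log k/\log D\ge1/c$. Then there is a linear matrix code $\cC$ of dimension $k$ over $\F$ such that:
\begin{enumerate}
\item $\cC$ is $(D+1)$-isometric to $\F^{k\times1}$.
\item Every linear code in $\F^{m'\times n'}$ that is $D$-isometric to $\cC$ satisfies $\min\{m',n'\}\ge k^{cL/\log L}$.
\end{enumerate}
The bound is $k^{\Omega(\log k/\log\log k)}$ for fixed $D$, and it is superpolynomial in $k$ whenever $D=k^{o(1)}$.
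\end{theorem}
\begin{proof}
Apply Proposition \ref{prop:shatter} with $\delta=D^{-3}$, so that $\log k/\log(1/\delta)=L/3$. If $c$ is small enough, then $N$ exceeds any given absolute constant, $N\ge k^8$, and $N^{1/4}\ge k^{cL/\log L}$.

Let $R(\bx)\in\F^{(k+d-1)\times d}$ be the matrix of multiplication by $\sum_ix_it^{i-1}$ on polynomials in $t$ of degree less than $d$. It is linear in $\bx$ and has rank $d$ for $\bx\ne0$. For nonempty $S\subseteq[N]$, let $G_S(\bx)$ be block diagonal, with one block $R(\bx)$ and $D$ blocks $A_S(\bx)$. The image $\cC_S$ of $G_S$ has dimension $k$, and its nonzero ranks lie between $d$ and $(D+1)d$. So the map $G_S(\bx)\mapsto\bx^T$ shows that every $\cC_S$ satisfies item 1.

For $i\in S$ and $j\notin S$, the inequality $\delta D(D+1)<1$ gives
\begin{equation}\label{eq:gap}
\Rk G_S(\bx_i)\ge d+D(1-\delta)d>D(d+D\delta d)\ge D\Rk G_S(\bx_j).
\end{equation}

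Put $M=\lfloor N^{1/4}\rfloor$. Suppose that every $\cC_S$ is $D$-isometric to a code with $\min\{m',n'\}\le M$. After transposing, we may assume $m'\le M$. The rank support of that code is spanned by the rows of $k$ basis matrices, so we may assume $n'\le kM$ by \cite[Proposition 6]{MM}. Padding with zeros, we obtain a linear map $G'=\phi\circ G_S:\F^k\to\F^{M\times kM}$. By (\ref{eq:gap}), $\Rk G'(\bx_i)>\Rk G'(\bx_j)$ for $i\in S$ and $j\notin S$. Therefore
\begin{equation}\label{eq:threshold}
S=\{i\mid\Rk G'(\bx_i)\ge\tau\}\qquad\text{for some }\tau\in[M].
\end{equation}

We count the sets of this form. Fix $\tau$, and let $X$ and $Y$ be matrices of independent indeterminates, of sizes $\tau\times M$ and $kM\times\tau$. Then $g_i=\det(XG'(\bx_i)Y)$ is a polynomial of degree at most $M$ in the $k^2M^2$ coefficients of $G'$, over the field $\F(X,Y)$. When these coefficients are given values in $\F$, we have $g_i\ne0$ exactly when $\Rk G'(\bx_i)\ge\tau$. By (K4) and (\ref{eq:threshold}),
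\[
2^N-1\le M(NM+1)^{k^2M^2}.
\]
Since $k^2M^2\le N^{3/4}$, the right-hand side is at most $N^{3N^{3/4}}$. This is impossible for large $N$. Hence some $\cC_S$ also satisfies item 2.
\end{proof}

\begin{remark}
Some restriction on the distortion is necessary. Let $\cC$ have dimension $k$ and nonzero ranks within a ratio $\Delta$. Choose a basis in which $C_i$ has the least rank $r_i$ among codewords outside $\langle C_1,\ldots,C_{i-1}\rangle$. If $x_j$ is the last nonzero coefficient of $C=\sum_ix_iC_i$, then
\[
r_j\le\Rk(C)\le\sum_{x_i\ne0}r_i\le kr_j.
\]
Writing each $x_i$ on a diagonal $\lceil r_i/r_1\rceil$ times gives a $2k$-isometric code with at most $k\lceil\Delta\rceil$ rows and columns. Thus, for codes with $\Delta$ polynomial in $k$, polynomial size is always possible with distortion $2k$. By Theorem \ref{th:isometry}, it requires distortion $k^{\Omega(1)}$ in the worst case.
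\end{remark}

\section{Relation with other existing results}

\subsection{Codes that are linear over the extension field}

If $\cC_1$ and $\cC_2$ are $\F_{q^m}$-linear, as in \cite{SK,KMU}, then $\cC_i\bb^T$ is either $\{0\}$ or $\F_{q^m}$. Put $\mathcal L_i=\{\bb\in\F_q^n\mid\cC_i\bb^T=\{0\}\}$. By (\ref{eq:primal}), $\lambda/m$ is the indicator function of $\mathcal L_2\setminus\mathcal L_1$. So at most $q^{2n^2}$ sets are realized by such pairs. Theorem \ref{th:construction} shows that the pairs of \cite{MM} realize all $2^{|\PP|}$ sets.

Very long messages are known to make arbitrary functions cheap in other models, namely amortized branching programs \cite{Potechin} and conditional disclosure of secrets \cite{AA}. There the total cost per message bit is of order $n$ for $n$ inputs. Here the worst-case cost has order $\sqrt n$ for fixed $q$.

\subsection{$q$-polymatroids}

The functions $\mathcal L\mapsto\dim(\cC_iB^T)$, where $\mathcal L$ is the row space of $B$, are monotone, submodular and bounded by $m\dim\mathcal L$, and their difference is monotone. These properties underlie \cite{DBFH,BDFH}. It is known that not every $q$-polymatroid comes from a code \cite{GJ}.

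These properties alone allow rate $1/2$ for every $S$. Indeed, take $m=2$ and $\rho_1(0)=\rho_2(0)=0$. For $\mathcal L\ne0$, let $\rho_1(\mathcal L)=\min\{\dim\mathcal L+1,3\}$, and let $\rho_2(\mathcal L)$ be $1$ if $\mathcal L\in S$ and $2$ otherwise. All the properties hold, and $\rho_1-\rho_2$ is $0$ on points outside $S$ and $1$ on all other nonzero subspaces. So Theorem \ref{th:converse} separates linear codes from these axioms by a factor of order $q\sqrt n$, for all packet lengths at once.

\subsection{Sparsification and dimension reduction}

Consider a Hamming-metric code of dimension $k$ over $\F_q$ whose nonzero weights are within a ratio $D+1$. Its relative distance on its support is at least $1/(2D+2)$. By the Chernoff bound, $O(Dk\log q/\varepsilon^2)$ random coordinates of the support preserve all weights up to a common scale and a factor $1\pm\varepsilon$. With weighted coordinates, the assumption on the ratio can be dropped \cite{KPS}. Through the diagonal representation of \cite[Section VIII-B]{MM}, these are statements about diagonal matrix codes. Theorem \ref{th:isometry} shows that even the easier one fails for general matrix codes, and that it fails for every constant distortion.

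The closest lower bounds that we know concern other objects. Regev and Vidick \cite{RV} proved an exponential bound on the matrix size for the nuclear norm, when the distortion is polynomially close to $1$. Balcan and Harvey \cite{BalcanHarvey} prescribed high and low ranks at superpolynomially many sets for general matroids, with no requirement of linear representability. We know of no earlier superpolynomial bound for the rank metric at constant distortion.

Three questions are not settled here. We do not know whether the quasi-polynomial bounds in Theorems \ref{th:packet} and \ref{th:isometry} can be raised to exponential ones. We do not know whether Theorem \ref{th:converse} holds for nonlinear encoders. Finally, the packet length in Theorem \ref{th:construction} must be exponential in $n$ for fixed $q$, by the count leading to (\ref{eq:count}), but we have not determined its least possible value.

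\end{document}
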